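# Separability with Outliers under All Measures at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ red and $n$ blue points in $\mathbb{R}^d$, we ask how many separators must be kept so that one of them is within a factor $\alpha$ of optimal, whichever symmetric norm is later used to measure the distances of the outliers. For hyperplanes the worst-case answer is $\Theta(\log^{2d-2} n)$ for every constant $\alpha>2$, and it is of higher order for $\alpha<2$. For spheres it is $\Theta(\log^{2d} n)$ for every large enough constant $\alpha$. For both families, polylogarithmically many separators that achieve $\alpha=1+\varepsilon$ can be computed in near-linear time. We also approximate the best $\mathcal{L}_1$ and $\mathcal{L}_2$ sphere separators in time $O(n\log n)$ for fixed $\varepsilon$, down from roughly $n^{d+1}$.

## 1 Introduction

Let $\mathcal{R}$ and $\mathcal{B}$ be collections of $n$ *red* and $n$ *blue* points in $\mathbb{R}^d$, where $d\ge2$ is a constant. A *separator* $f$ is a sphere, or a hyperplane with one side designated as its inside. So that optimal separators exist, we count points and hyperplanes as spheres of radius $0$ and $\infty$. Let $s_f(p)$ be the signed distance from $p$ to $f$, negative inside. The *outliers* of $f$ are the blue points outside it and the red points inside it. Put $\sigma_p=1$ for blue points, $\sigma_p=-1$ for red points, and $x_+=\max(x,0)$. The *error* of $p$ is
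$$v_p(f)=\big(\sigma_p s_f(p)\big)_+ ,$$
and the errors form a vector $v(f)\in\mathbb{R}^N$, where $N=2n$.

Har-Peled and Koltun [8] introduced the problem of finding a separator that minimizes the largest error $\mathcal{M}_\infty$, the sum of the errors $\mathcal{M}_1$, the sum of their squares $\mathcal{M}_2$, or the number of outliers. Aronov et al. [1] gave further exact algorithms for hyperplanes. Glazenburg et al. [4] minimized $\mathcal{M}_\infty$ in the plane subject to a bound on the number of outliers. In all of this work the measure is fixed before the separator is computed.

The right measure depends on the noise in the data, which is often unknown, and different measures can prefer very different separators. We therefore ask how many essentially different answers there are. A norm on $\mathbb{R}^N$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are $\mathcal{M}_\infty$, $\mathcal{M}_1$, $\sqrt{\mathcal{M}_2}$, the sum of the $k$ largest errors, and all positively weighted sums and maxima of these. Given a family $\mathcal{F}$ of separators, a finite set $\mathcal{P}\subseteq\mathcal{F}$ is an *$\alpha$-portfolio* if
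$$\min_{g\in\mathcal{P}}\|v(g)\|\le\alpha\inf_{f\in\mathcal{F}}\|v(f)\|\qquad\text{for every symmetric norm.}$$
The *portfolio size* is the size of a smallest $\alpha$-portfolio for a worst-case input. Our results are as follows.

- For hyperplanes, the portfolio size is $\Theta(\log^{2d-2}n)$ for every fixed $\alpha>2$. It is $\Theta((\log_\alpha n)^{2d-2})$ uniformly for $3\le\alpha\le n$. The order of growth changes at $2$: for fixed $1<\alpha<2$ it is $\Omega(\log^{2d-1}n)$ and $O(\log^{2d}n)$.
- For spheres, the portfolio size is $\Theta((\log_\alpha n)^{2d})$ uniformly for $C_d\le\alpha\le n$, where $C_d$ depends only on $d$.
- When $\mathcal{R}=\mathcal{B}$, the problem is that of fitting an *estimator* to one point set [8]. For hyperplane estimators the portfolio size is $\Theta(\log^{d-1}n)$ for fixed $\alpha>2$, and $\Theta(\log^d n)$ for fixed $1<\alpha<2$. Above the threshold, separating thus requires the square of what fitting requires.
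- For fixed $\varepsilon>0$, a $(1+\varepsilon)$-portfolio of hyperplanes or of spheres, of polylogarithmic size, can be computed in time $O(n\operatorname{polylog}n)$.
- A sphere that is $(1+\varepsilon)$-optimal for $\mathcal{M}_1$, or for $\mathcal{M}_2$, can be computed in time $O\big(\frac{n}{\varepsilon^{d+1}}\log\frac n\varepsilon\big)$.

The algorithms are deterministic and run on a real RAM. The best earlier bound that we know for the last problem is $O\big((\frac n\varepsilon\log\frac n\varepsilon)^{d+1}\big)$ [8]. Har-Peled [7] achieved linear time for fixed $\varepsilon$ in the special case $\mathcal{R}=\mathcal{B}$.

Portfolios do not appear to have been studied for separators. The notion is due to Gupta, Moondra and Singh (see [6]). It extends simultaneous approximation [5] and is close to that of an approximate Pareto set [13]. Building on [2], the paper [6] shows that every set of nonnegative vectors in $\mathbb{R}^N$ has a $(1+\varepsilon)$-portfolio of size $N^{O(1/\varepsilon)}$, and that size $N^{\Omega(1/\log\log N)}$ can be necessary. It also obtains polylogarithmic size for certain scheduling and covering problems. There the approximation factor is constant for ordered norms, but $O(\log N)$ for all symmetric norms.

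Our upper bounds for separators reduce the problem to $O(\log^2n)$ convex sets in a parameter space and then apply Helly's theorem. The principle that few convex objectives matter at a time in low dimension is classical [15]. The additional steps are to remove one parameter at the cost of a factor $2$, and to find convexity in the case of spheres. The lower bounds need $\Omega(\log^2n)$ incomparable separators for each parameter. The obstacle is that an error which has started to grow keeps growing, and tends to mask the later ones. We overcome it by introducing the errors along a Z-order curve with widening gaps.

## 2 Symmetric Measures

Throughout, $|\cdot|$ is the Euclidean norm. Hidden constants may depend on $d$, and on $\alpha$ or $\varepsilon$ when these are said to be fixed.

### 2.1 Domination

For a nonnegative vector $x\in\mathbb{R}^N$, let $T_k(x)$ be the sum of its $k$ largest entries, and put $T_k(f)=T_k(v(f))$. We use the standard facts
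$$T_k\le T_{k'}\le\frac{k'}{k}\,T_k\quad\text{for }k\le k',\tag{1}$$
$$T_k(x)=\min_{t\ge0}\Big(kt+\sum_p(x_p-t)_+\Big).\tag{2}$$
For $\gamma>1$ let $I_\gamma=\{\min(N,\lfloor\gamma^j\rfloor):j\ge0\}$. For every $k\le N$ there is $k'\in I_\gamma$ with $k\le k'\le\gamma k$. By (1), comparing two vectors only for $k\in I_\gamma$ therefore costs a factor of at most $\gamma$.

We say that $g$ *$\alpha$-dominates* $f$ if $T_k(g)\le\alpha T_k(f)$ for all $k$.

**Lemma 2.1** *A finite set $\mathcal{P}\subseteq\mathcal{F}$ is an $\alpha$-portfolio if and only if every $f\in\mathcal{F}$ is $\alpha$-dominated by a member of $\mathcal{P}$.*

*Proof:* Fan's dominance theorem [3] states that if $x,x'\ge0$ and $T_k(x)\le T_k(x')$ for all $k$, then $\|x\|\le\|x'\|$ in every symmetric norm. This proves sufficiency. For necessity, use the symmetric norm whose value at $x\ge0$ is $\max_kT_k(x)/T_k(f)$. If $v(f)=0$, use any symmetric norm. ∎

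Call two separators *parallel* if their signed distance functions differ by a constant. In particular, concentric spheres are parallel. It is observed in [8] that an $\mathcal{M}_1$-optimal hyperplane halves $\mathcal{R}\cup\mathcal{B}$. The halving position is in fact good for every measure.

**Lemma 2.2** *Given $f$, we can find in time $O(n)$ a parallel separator $f^\circ$ that $2$-dominates every separator parallel to $f$.*

*Proof:* Rank the points by $s_f$, breaking ties arbitrarily. Call the first $n$ points low and the others high, and let $f^\circ$ pass through the $n$th point. Only high blue points and low red points can be outliers of $f^\circ$. These two classes have equal size, so we can match them in pairs. For a pair $(p,q)$ with $p$ blue, and for any $g$ parallel to $f$,
$$v_p(f^\circ)+v_q(f^\circ)=s_g(p)-s_g(q)\le v_p(g)+v_q(g).$$
The nonzero terms of $T_k(f^\circ)$ come from at most $k$ pairs. Hence $T_k(f^\circ)$ is bounded by a sum of at most $2k$ errors of $g$, which is at most $2T_k(g)$. ∎

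### 2.2 Convex Parameter Spaces

**Lemma 2.3** *Let $Q\subset\mathbb{R}^D$ be compact and convex, with $D=O(1)$. Let $G_1,\dots,G_N:Q\to[0,\infty)$ satisfy the inequalities (1), and let $G_1$ attain its minimum. Suppose that, for some $\kappa\ge1$, we have $G_k(z)\le\kappa\max_iG_k(z_i)$ whenever $z$ is a convex combination of $D+1$ points $z_i\in Q$. Then for $1<\gamma\le N$ there is a set $Z\subseteq Q$ of size $O((\log_\gamma N)^{2D})$ such that for every $z\in Q$, some $z'\in Z$ satisfies $G_k(z')\le\kappa\gamma^2G_k(z)$ for all $k$.*

*Proof:* Let $\tau=\min G_1$, and put a minimizer into $Z$. All its values $G_k$ are at most $N\tau$, so it serves every $z$ with $G_1(z)\ge N\tau$. Every other $z$ satisfies $0<\tau\le G_k(z)\le N^2\tau$ for all $k$.

Consider the $O((\log_\gamma N)^2)$ convex sets
$$\operatorname{conv}\{z\in Q:G_k(z)\le\tau\gamma^j\},\qquad k\in I_\gamma,\quad 0\le j\le\lceil2\log_\gamma N\rceil .$$
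By Carathéodory's theorem, $G_k\le\kappa\tau\gamma^j$ on such a set. It is therefore enough to find, for each $z$, a point $z'\in Z$ that lies in all the sets that contain $z$.

We may assume that the sets are compact. Otherwise, choose one point of $Q$ for each pattern of membership that occurs, and replace each set by the convex hull of the chosen points in it.

We now use the lexicographic argument from the proof of the fractional Helly theorem [9, Section 8.1]. Add to $Z$ the lexicographic minimum of every nonempty intersection of $Q$ with at most $D$ of the sets. Given $z$, let $z'$ be the lexicographic minimum of the intersection of $Q$ with all the sets that contain $z$. The points of $Q$ that precede $z'$ form a convex set disjoint from this intersection. By Helly's theorem, it is already disjoint from the intersection of at most $D$ of these sets. Hence $z'\in Z$. ∎

A *hinge sum* is an affine function plus a sum of terms $\ell(z)_+$, where each $\ell$ is affine. The next lemma is a standard application of prune-and-search; compare [11, 12, 16].

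**Lemma 2.4** *Let $Q$ be a polytope of constant dimension with $O(1)$ facets. Let $F$ be the maximum of $O(1)$ hinge sums with $O(n)$ terms in total, or a sum of $O(n)$ terms $\ell(z)_+^2$. The lexicographically smallest minimizer $z^*$ of $F$ on $Q$ can be found in time $O(n)$.*

*Proof:* Order the points of $Q$ lexicographically by $(F(z),z)$. By convexity, any move from another point toward $z^*$ is a strict improvement. We use induction on the dimension, and in the second case we allow an additional convex quadratic term in $F$.

To locate $z^*$ with respect to a hyperplane $\{\psi=0\}$ that meets $Q$, solve the problem on the slices $\psi=-\iota,0,\iota$, where $\iota$ is a symbolic infinitesimal, and compare the answers. By induction this takes linear time.

Megiddo [10] showed that, given any set of hyperplanes in constant dimension, $O(1)$ such queries and linear additional time locate $z^*$ with respect to a constant fraction of them. Apply this to the hyperplanes $\{\ell=0\}$. If one of them is found to contain $z^*$, we finish by induction. Otherwise, replace each located $\ell_+$ by $\ell$ or by $0$, and merge the resulting polynomial terms. The new objective is convex and agrees with $F$ near $z^*$, so $z^*$ is unchanged. The number of terms decreases geometrically, until only a constant number of linear or quadratic programs of constant size remain. ∎

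**Corollary 2.5** *Let $Q$ be as in Lemma 2.4, let $Y$ be a compact interval, and let*
$$G_k(z)=\min_{y\in Y}T_k\big((\ell_p(z,y)_+)_p\big)$$
*for affine functions $\ell_p$. Then Lemma 2.3 applies with $\kappa=1$, and $Z$ can be computed in time $O(n(\log_\gamma N)^{2D})$.*

*Proof:* The functions $G_k$ are continuous and convex, and they satisfy (1). By (2), $G_k(z)$ is the minimum of the hinge sum $kt+\sum_p(\ell_p(z,y)-t)_+$ over $y\in Y$ and a bounded range of $t\ge0$. So Lemma 2.4 minimizes $G_1$.

Given at most $D$ upper bounds on functions $G_k$, give each its own variables $y,t$, placed after $z$ in the lexicographic order. Apply Lemma 2.4 to the maximum of zero and the amounts by which the hinge sums exceed their bounds. This finds the lexicographically smallest feasible $z$, or shows that none exists. ∎

## 3 Hyperplane Portfolios

### 3.1 Hyperplane Separators

**Theorem 3.1** *Let $\mathcal{F}$ be the family of hyperplanes.*

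*(a) For fixed $\alpha>2$ there is an $\alpha$-portfolio of size $O(\log^{2d-2}n)$. For $3\le\alpha\le n$ there is one of size $O((\log_\alpha n)^{2d-2})$.*

*(b) For fixed $\alpha>1$ there is an $\alpha$-portfolio of size $O(\log^{2d}n)$.*

*Each can be computed in time proportional to $n$ times the stated bound.*

*Proof:* As in [8], we start from a net of directions. For $0<\delta\le1$, take $O(\delta^{-(d-1)/2})$ cubes of dimension $d-1$ and side $\Theta(\sqrt\delta)$, each tangent to the unit sphere at its center. Choose them so that every ray from the origin meets one of them, and so that $1\le|u|\le1+\delta$ on each. We call them the *direction cubes*.

For $u$ in a direction cube $Q$, let $f_{u,y}$ be the hyperplane whose inside is $\{p:u\cdot p<y\}$, and put $\ell_p(u,y)=\sigma_p(u\cdot p-y)$. Then
$$v_p(f_{u,y})\le\ell_p(u,y)_+\le(1+\delta)\,v_p(f_{u,y}).$$
We may restrict $y$ to $Y=[-2\max_p|p|,\,2\max_p|p|]$, because moving $y$ to the nearest point of $Y$ increases no error.

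For (a), apply Corollary 2.5 to each cube, with $D=d-1$. For each $u'\in Z$, output the hyperplane with normal $u'$ given by Lemma 2.2. Its value of $T_k$ is at most $2G_k(u')$, simultaneously for all $k$. Thus every hyperplane is $2\gamma^2(1+\delta)$-dominated by an output. For fixed $\alpha>2$, take $\delta$ and $\gamma-1$ small. For $\alpha\ge3$, take $\delta=1/8$ and $\gamma=\frac23\sqrt\alpha$.

For (b), apply the corollary with $z=(u,y)\in Q\times Y$, with $D=d$, and with no inner minimization. The resulting factor is $\gamma^2(1+\delta)$. ∎

### 3.2 Hyperplane Estimators

When $\mathcal{R}=\mathcal{B}$, the error vector consists of the $n$ distances $|s_f(p)|$ together with $n$ zeros. This symmetry halves the exponents.

**Theorem 3.2** *If $\mathcal{R}=\mathcal{B}$, there is an $\alpha$-portfolio of hyperplanes of size $O(\log^{d-1}n)$ for fixed $\alpha>2$, and one of size $O(\log^dn)$ for fixed $\alpha>1$.*

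*Proof:* Fix a small $\delta>0$. We claim that for any seminorms $\nu_0,\dots,\nu_m$ on $\mathbb{R}^{D+1}$ there is a set $Z$ of $O(m^D)$ vectors with the following property. For every $z$ with $\nu_0(z)>0$, some $z'\in Z$ has $\nu_0(z')>0$ and
$$\frac{\nu_k(z')}{\nu_0(z')}\le(1+O(\delta))\,\frac{\nu_k(z)}{\nu_0(z)}\qquad\text{for all }k.$$

In constant dimension, a seminorm is within a factor $1+\delta$ of the maximum of $O(1)$ linear forms. To see this, take a net of the dual unit ball in its own norm. Replace each seminorm by such a maximum. Consider the $O(m)$ hyperplanes on which two forms of the same seminorm agree, together with the coordinate hyperplanes. This central arrangement can be triangulated into $O(m^D)$ simplicial cones [9, Section 6.5]. On each cone, every $\nu_k$ is linear and nonnegative.

Scale the generators $g_0,\dots,g_D$ of a cone so that $\nu_0(g_i)\in\{0,1\}$. Let $z=\sum_i\lambda_ig_i$ lie in the cone, with $\nu_0(z)=1$. Obtain $z'$ by setting $\lambda_i$ to zero when $\nu_0(g_i)=0$, and rounding it down to a multiple of $\delta/(D+1)$ otherwise. Then $\nu_k(z')\le\nu_k(z)$ and $\nu_0(z')\ge1-\delta$. Only $O(1)$ vectors $z'$ arise in each cone, which proves the claim.

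For the second bound of the theorem, apply the claim to $z=(u,y)\in\mathbb{R}^{d+1}$. Take $\nu_0=|u|$, and for $k\in I_{1+\delta}$ let $\nu_k$ be the sum of the $\min(k,n)$ largest values $|u\cdot p-y|$, $p\in\mathcal{B}$. The ratio $\nu_k/\nu_0$ is then $T_k(f_{u,y})$. For the first bound, apply the claim in $\mathbb{R}^d$ to the seminorms $|u|$ and $\min_y\nu_k(u,y)$, and choose the offsets by Lemma 2.2. ∎

## 4 Sphere Portfolios

We describe a sphere by a triple $w=(a,u,y)$, where $a\ge0$ and $(a,u)\ne0$, through
$$P_w(p)=a|p|^2+u\cdot p-y,\qquad \rho=\sqrt{|u|^2+4ay}.$$
The normalizing quantity $\rho$ is due to Pratt [14]. The separator $f_w=\{P_w=0\}$ has inside $\{P_w<0\}$. It has center $-u/2a$ and radius $\rho/2a$, or is a hyperplane if $a=0$. With $s=s_{f_w}(p)$, direct calculation gives
$$P_w(p)=s(\rho+as)=\tfrac12\,s\,\big(|2ap+u|+\rho\big).\tag{3}$$

In this section the centroid of $\mathcal{B}$ is the origin. Since $s_f$ is convex, the average blue error is at least $s_f(0)_+$. Together with (1), this gives
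$$T_1(f)\ge s_f(0)_+\qquad\text{and}\qquad T_k(f)\ge\tfrac k2\,s_f(0)_+ .\tag{4}$$

### 4.1 Constant-Factor Sphere Separators

**Theorem 4.1** *Let $C_d=48\sqrt d\,(d+1)$. For $C_d\le\alpha\le n$ there is an $\alpha$-portfolio of spheres of size $O((\log_\alpha n)^{2d})$.*

*Proof:* If $s_f(0)>0$, replace $f$ by the parallel separator through the origin. Each error grows by at most $s_f(0)$, so by (4) each $T_k$ at most triples. We may therefore restrict attention to $y\ge0$.

Fix a closed orthant. Let $Q$ be the $d$-dimensional simplex of pairs $(a,u)$ with $a\ge0$, $u$ in the orthant, and $a+\|u\|_1=1$. Put
$$G_k(a,u)=\min_{y\ge0}T_k(f_{a,u,y}).$$
The errors are continuous in $w$, and values $y>\max_p(|p|^2+|p|)$ never help. Hence these minima are attained, and so is the minimum of $G_1$.

Fix a point $p$. The function
$$E(w)=a|p|+\|u\|_1+\sqrt{ay}$$
is concave on $Q\times[0,\infty)$. The quantity $W=|2ap+u|+\rho$ satisfies
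$$\max\big(2a|p|,\ |u|,\ 2\sqrt{ay}\big)\le W\le2E,$$
so $E\le2\sqrt d\,W$. By (3), $|P_w(p)|\le E(w)|s|\le4\sqrt d\,|P_w(p)|$.

Now let $w=\sum_i\lambda_iw_i$ be a convex combination. Since $P_w(p)$ is linear in $w$,
$$E(w)\,v_p(f_w)\le4\sqrt d\sum_i\lambda_i\big(\sigma_pP_{w_i}(p)\big)_+\le4\sqrt d\sum_i\lambda_iE(w_i)\,v_p(f_{w_i})\le4\sqrt d\,E(w)\max_iv_p(f_{w_i}).$$
If $E(w)=0$, then $u=0$, $y=0$ and $p=0$, so $v_p(f_w)=0$. In all cases, therefore, $v_p(f_w)\le4\sqrt d\sum_iv_p(f_{w_i})$.

It follows that Lemma 2.3 applies with $D=d$ and $\kappa=4\sqrt d\,(d+1)$. For each orthant and each $(a,u)\in Z$, output the separator $f_{a,u,0}^\circ$ of Lemma 2.2. The total factor is $3\cdot\kappa\gamma^2\cdot2=C_d\gamma^2/2$, and we take $\gamma=\sqrt{2\alpha/C_d}$. ∎

### 4.2 $(1+\varepsilon)$-Approximate Sphere Separators

**Theorem 4.2** *Let $\mathcal{F}$ be the family of spheres, and let $0<\varepsilon<1$.*

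*(a) For fixed $\varepsilon$, a $(1+\varepsilon)$-portfolio of size $O(\log^{2d+3}n)$ can be computed in time $O(n\log^{2d+3}n)$.*

*(b) A separator that is $(1+\varepsilon)$-optimal for $\mathcal{M}_1$, or for $\mathcal{M}_2$, can be computed in time $O\big(\frac n{\varepsilon^{d+1}}\log\frac n\varepsilon\big)$.*

*Proof:* Let $f_0$ be the sphere of radius zero at the origin. If all blue points coincide, then $f_0$ has no outliers and we are done. Otherwise, scale so that $\max_{p\in\mathcal{B}}|p|=1$. Then $T_N(f_0)\le n$. Let $\delta$ be a small constant multiple of $\varepsilon$.

A *chart* consists of a box $Q$ of dimension at most $d+1$, a separator $f_z$ for each $z\in Q$, and affine functions $\ell_p$ on $Q$. We require that for all $z$ and $p$, the numbers $v_p(f_z)$ and $\ell_p(z)_+$ are within a factor $1+O(\delta)$ of each other, unless both exceed $2n$. A single separator is a chart of dimension zero.

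**Lemma 4.3** *There are $O(\delta^{-(d+1)}\log\frac n\delta)$ charts, each computable in time $O(n)$, such that every separator is $(1+O(\delta))$-dominated by a member $f_z$ of one of them with $T_1(f_z)\le(1+O(\delta))n$.*

*Proof:* One chart is $f_0$, which $1$-dominates every $f$ with $T_1(f)\ge n$. So assume that $T_1(f)<n$. Then $s_f(0)<n$ by (4). If $s_f(0)<-1$, pass to the parallel separator whose signed distance at the origin is $-1$. The blue errors remain zero and no red error grows. We may thus assume that $|s_f(0)|\le n$. Let $r$ be the radius of $f$, and let $c$ be its center if $r$ is finite.

*Case 1: $r\ge n/\delta$, possibly infinite.* Normalize $w$ so that $\rho=1$. Then $a\le\delta/2n$, and (3) at the origin gives $|y|\le2n$. Hence $|u|^2=1-4ay=1\pm O(\delta)$. After rescaling by a factor $1\pm O(\delta)$, the triple $w$ lies in a box
$$0\le a\le\delta/n,\qquad u\text{ in a direction cube},\qquad|y|\le4n .$$
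On this box $\rho=1\pm O(\delta)$, and we take $\ell_p=\sigma_pP_w(p)$. By (3), $|s|\le2|P_w(p)|/\rho$. So if either $|s|$ or $|P_w(p)|$ is at most $2n$, then $|s|=O(n)$, and $\rho+as=1\pm O(\delta)$. By (3) again, the box is a chart.

*Case 2: $\delta/n\le r<n/\delta$ and $|c|\le2r$.* Round $r$ down to a power $r_0$ of $1+\delta$, and round $c$ to a point $c_0$ of the grid $\delta r_0\mathbb{Z}^d$. There are $O(\delta^{-(d+1)}\log\frac n\delta)$ possible pairs $(c_0,r_0)$. The sphere $f$ is the zero set of a polynomial
$$P(p)=|p-c_0|^2+u\cdot(p-c_0)-y,\qquad\|u\|_\infty\le2\delta r_0,\quad|y-r_0^2|\le3\delta r_0^2 .$$
Every sphere in this box has center $c'$ and radius $r'$ within $O(\delta r_0)$ of $c_0$ and $r_0$. Its signed distance at $p$ is therefore
$$\frac{P(p)}{|p-c'|+r'}=(1\pm O(\delta))\,\frac{P(p)}{|p-c_0|+r_0}.$$
The last fraction is affine in $(u,y)$, so the box is a chart.

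*Case 3: $|c|>2r$ and $|c|\ge\delta/n$.* Here $s_f(0)>|c|/2$. Hence $|c|<2n$, and $T_k(f)\ge k|c|/4$ by (4). Round $r$ and the coordinates of $c$ to multiples of $\delta2^j$, where $2^j\le|c|<2^{j+1}$. Each error changes by $O(\delta|c|)$, so each $T_k$ grows by a factor of at most $1+O(\delta)$. There are $O(\delta^{-(d+1)}\log\frac n\delta)$ rounded spheres, and we make each of them a chart.

*Case 4: $|c|,r\le2\delta/n$.* This covers all remaining spheres. The blue point of norm $1$ gives $T_k(f)\ge1/2$. Also $T_k(f_0)\le T_k(f)+8\delta$, so $f_0$ serves. ∎

For (a), apply Corollary 2.5 to each chart, with $\gamma=1+\delta$ and no inner minimization. Let $f_z$ be given by Lemma 4.3, and let $z'\in Z$ be the point that serves $z$. The guarantee for $k=1$ shows that $\ell_p(z')_+\le(1+O(\delta))n\le2n$ for all $p$. The chart is therefore accurate at both $z$ and $z'$, and $f_{z'}$ dominates $f_z$ within a factor $1+O(\delta)$. Each of the $O(\log n)$ charts contributes $O(\log^{2d+2}n)$ separators.

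For (b), let $q\in\{1,2\}$. Minimize $\sum_p\ell_p(z)_+^q$ on each chart by Lemma 2.4, and return the resulting sphere with the smallest true cost. Let $f^*$ be optimal, let $f_z$ be the separator that Lemma 4.3 gives for $f^*$, and let $z'$ be the minimizer in its chart. Then
$$\|\ell(z')_+\|_q\le\|\ell(z)_+\|_q\le(1+O(\delta))\,\|v(f^*)\|_q\le2n,$$
where the last step compares $f^*$ with $f_0$. So the chart is accurate at $z'$, and $\|v(f_{z'})\|_q\le(1+O(\delta))\|v(f^*)\|_q$. ∎

## 5 Lower Bounds

In each construction we exhibit *target* separators such that no separator $\alpha$-dominates two of them. By Lemma 2.1, every $\alpha$-portfolio has at least as many members as there are targets.

### 5.1 Hyperplane and Sphere Separators

**Theorem 5.1** *For $2\le\alpha\le n$, the portfolio size is $\Omega((\log_\alpha n)^{2d-2})$ for hyperplanes and $\Omega((\log_\alpha n)^{2d})$ for spheres.*

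*Proof:* Let $0<\eta\le1/(165d\alpha)$ and $\beta=\lceil64/\eta\rceil$. Let $m$ be a power of two, and let $M=m^2$. Note that $\beta^m\ge M^3/\eta$.

The points come in *groups*. A group $g$ has a *height* $h_g$, which is the scale of its errors, and an integer *multiplicity* $k_g$. The extent to which $g$ can mask another group $g'$ in the sum $T_{k_{g'}}$ is measured by
$$J(g,g')=\frac{\min(k_g,k_{g'})\,h_g}{k_{g'}h_{g'}}=\min\Big(\frac{h_g}{h_{g'}},\ \frac{k_gh_g}{k_{g'}h_{g'}}\Big).$$
We arrange the groups in $2d$ *ladders* of $M$ groups each.

**Lemma 5.2** *The groups $(\lambda,i)$, for $0\le\lambda<2d$ and $0\le i<M$, can be given heights $\beta^{\pm O(m)}$ and multiplicities $\beta^{O(m)}$ such that:*

*(i) $J((\lambda,i),(\lambda,j))\le\eta/(j-i+1)^3$ for $i<j$;*

*(ii) $J(g,g')\le\eta/M^3$ if $g$ and $g'$ lie in different ladders;*

*(iii) the heights are at least $(M/\eta)^2$ for $\lambda\le1$, and at most $\eta/M$ for $\lambda\ge2$.*

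*Proof:* Let $i'$ and $i''$ be the numbers formed by the binary digits of $i$ in even and in odd positions, respectively. Then $(i',i'')$ traverses an $m\times m$ grid in Z-order. We stretch this grid by the map $\varphi(x)=\sum_{t\ge0}\lfloor x/2^t\rfloor$, which satisfies $0\le\varphi(x)<2m$ for $0\le x<m$. Define the height $h$ and the multiplicity $k$ of $(\lambda,i)$ by
$$h=\beta^{\varphi(i')+(7-5\lambda)m},\qquad kh=\beta^{\varphi(i'')+(10+5\lambda)m}.$$
Then $k$ is a positive integer power of $\beta$.

The exponent of $h$ is at least $2m$ for $\lambda\le1$ and less than $-m$ for $\lambda\ge2$, which gives (iii). For groups in different ladders, one of the two ratios in $J$ is at most $\beta^{-3m}$, which gives (ii).

For (i), suppose that the highest digit in which $i$ and $j$ differ has position $2t$ or $2t+1$. Then $j-i+1\le4^{t+1}$. In the first case, $\lfloor j'/2^e\rfloor>\lfloor i'/2^e\rfloor$ for all $e\le t$, with equality for $e>t$. Hence $\varphi(j')-\varphi(i')\ge t+1$. In the second case the same holds for $i''$ and $j''$. In both cases
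$$J\le\beta^{-(t+1)}\le\eta\,64^{-(t+1)}\le\eta/(j-i+1)^3 .\qquad∎$$

**The points.** Let $\theta>0$ be a parameter, to be chosen last, and let $e_1,\dots,e_d$ be the standard basis. For $0\le l<d$, ladders $2l$ and $2l+1$ will control a coordinate $z_l$ of the target. Group $(2l,i)$ has *threshold* $t=i$, and group $(2l+1,i)$ has threshold $t=M-1-i$. A group of ladder $2l$ with height $h$, multiplicity $k$ and threshold $t$ consists of $k$ copies of the following points.

- For $l\ge1$: a blue point at $x=h(e_l/\theta-te_d)$, and a red point at $-x$.
- For $l=0$: two blue points at $x_\pm=\pm\sqrt h\,e_1/\theta-hte_d$, and two red points at the origin.

Groups of ladder $2l+1$ are defined in the same way, with the colors exchanged. For hyperplanes we omit ladders $0$ and $1$.

The two colors have the same number $\beta^{O(m)}$ of points. We pad to $n$ with blue points at $-\Gamma e_d$ and red points at $\Gamma e_d$, where $\Gamma>0$ does not depend on $\theta$.

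**The targets.** For $z=(z_0,\dots,z_{d-1})\in\{0,\dots,M-1\}^d$, let $f_z$ be the separator defined by
$$P_z(p)=\theta^2z_0|p|^2+\theta\sum_{l=1}^{d-1}z_lp_l+p_d .$$
For hyperplanes we use only $z_0=0$. For small $\theta$ the padding has no error. We have $P_z(0)=0$ and
$$P_z(\pm x)=\pm h(z_l-t)+z_0h^2(1+\theta^2t^2),$$
$$P_z(x_\pm)=h(z_0-t)\pm z_1\sqrt h+\theta^2z_0h^2t^2 .$$
By (iii), for small $\theta$, the terms after the first in each line add up to at most $2\eta h$ in absolute value.

In each of the two ladders that control $z_l$, call the group with threshold $z_l$ *critical* for $z$. Since $\rho\ge1$ for $P_z$, (3) gives $|s|\le2|P_z|$. So if the critical group of a ladder has index $j$, then every error in its group $i$ is at most
$$2h\,(j-i+2\eta)_+ ,$$
where $h$ is the height of group $i$. This vanishes for $i>j$.

Let $g$ be critical. A group $g'$ has at most $4k_{g'}$ points, so it supplies at most $4\min(k_{g'},k_g)$ terms of $T_{k_g}$. We sum separately over $g$ itself, the earlier groups of its ladder, and the other ladders. By (i) and (ii),
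$$T_{k_g}(f_z)\le8k_gh_g\Big(2\eta+\sum_{e\ge2}\frac{\eta}{e^2}+2dM\cdot M\cdot\frac\eta{M^3}\Big)\le32d\eta\,k_gh_g .\tag{5}$$

**A dominating separator determines its target.** Suppose that $f$ $\alpha$-dominates $f_z$. Each point of a critical group $g$ occurs at least $k_g$ times. By (5) and the choice of $\eta$,
$$v_p(f)\le h_g/5\quad\text{for every point }p\text{ of every critical group }g.\tag{6}$$
We show that for small $\theta$, no $f$ satisfies (6) for two different $z$. In this step, asymptotic notation refers to $\theta\to0$ and is uniform in $f$.

The critical groups of ladders $2$ and $3$ contain blue points at distance $\Omega(1/\theta)$ from each other, and these have errors $O(1)$. So $f$ has radius $\Omega(1/\theta)$. Describe $f$ by $P=P_{a,u,y}$ with $\rho=1$. Then $a=O(\theta)$, and $P=s+as^2$ by (3). Hence (6) gives $\sigma_pP(p)\le h_g/5+o(1)$ on the critical groups.

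For $l\ge1$, a critical group has $P(x)-P(-x)=2h(u_l/\theta-z_lu_d)$. Ladder $2l$ bounds this from above and ladder $2l+1$ bounds it from below. Therefore
$$|u_l/\theta-z_lu_d|\le\tfrac15+o(1)\qquad(1\le l<d).\tag{7}$$
For hyperplanes, $|u|=1$. For spheres, the origin occurs in critical groups in both colors. Thus $y=O(1)$, and $|u|^2=1-4ay=1+o(1)$. In both cases (7) forces $u_l=O(\theta)$ for $l<d$, so $|u_d|=1+o(1)$.

For spheres, a critical group with $l=0$ also has
$$P(x_+)+P(x_-)-2P(0)=2h(a/\theta^2-z_0u_d)+o(1).$$
Ladders $0$ and $1$ then give
$$|a/\theta^2-z_0u_d|\le\tfrac25+o(1).\tag{8}$$
Since $|u_d|=1+o(1)$, inequalities (7) and (8) determine the integers $z_l$ from $f$.

There are $m^{2d-2}$ hyperplane targets and $m^{2d}$ sphere targets. Take $\eta=1/(165d\alpha)$, and take $m$ as large as $n$ permits. Then $m=\Omega(\log_\alpha n)$. If even $m=1$ does not fit, then $\log_\alpha n=O(1)$ and there is nothing to prove. ∎

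### 5.2 Estimators, and Factors below Two

**Theorem 5.3** *Let $\mathcal{F}$ be the family of hyperplanes, and fix $\alpha>1$.*

*(a) For inputs with $\mathcal{R}=\mathcal{B}$, the portfolio size is $\Omega(\log^{d-1}n)$.*

*(b) If $\alpha<2$, the portfolio size is $\Omega(\log^{2d-1}n)$ in general, and $\Omega(\log^dn)$ for inputs with $\mathcal{R}=\mathcal{B}$.*

*Proof:* We keep the notation of the previous proof. Both constructions use $\beta^{O(m)}$ points before padding, so we can take $m=\Theta(\log n)$.

For (a), take one group for each $1\le l<d$ and $0\le i<m$. Give it the index $b=2lm+i$, the height $h=\beta^{-b}$ and the multiplicity $k=\beta^{2b}$. It consists of $k$ copies, in each color, of each of the two points $\pm h(e_l/\theta-ie_d)$. Pad with points at the origin.

The targets are the hyperplanes $f_z$ with $z_0=0$ and $0\le z_l<m$. Group $(l,i)$ is critical if $i=z_l$. Let $g$ be a critical group, with index $b$. A group $g'$ with index $b'$ has $J(g',g)=\beta^{-|b-b'|}$. It has at most $2k_{g'}$ nonzero errors, each at most $h_{g'}|b-b'|$. Hence
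$$T_{k_g}(f_z)\le4k_gh_g\sum_{e\ge1}e\beta^{-e}\le\eta\,k_gh_g .$$
So (5) holds, and (6) and (7) follow as before. A dominating hyperplane therefore determines which of the $m^{d-1}$ targets it dominates.

For (b), choose $\eta$ so small that $\mu=\alpha(\frac12+\eta)$ satisfies $1-\mu>\eta$. Start from either of the two hyperplane instances, before padding. Let $h_{\min}$ be its smallest height. Let $S=\beta^{O(m)}$ be an upper bound, independent of $\theta$, on the total error of every target. For $1\le j\le m$, put
$$\Delta_j=\eta h_{\min}\beta^{-j},\qquad K_j=\Big\lceil\frac S{\eta h_{\min}}\Big\rceil\beta^{2j}.$$
For each $j$, add $K_j$ blue points at $\Delta_je_d$ and $K_j$ red points at the origin. For estimators, add both colors at both places. Then pad as before. For separators, use at least one padding pair, with $\Gamma=4(S+\Delta_1)$.

The new targets are the hyperplanes $f_{z,j}=\{P_z=\Delta_j/2\}$. The errors of the old points grow by at most $\Delta_j/2$, and all other errors are at most $\Delta_1\le\eta h_{\min}$. So (5) holds with $33$ in place of $32$, which still implies (6). Consequently, a hyperplane $f$ that $\alpha$-dominates $f_{z,j}$ determines $z$. Writing $s_f(p)=u\cdot p-y$, we also have $|u_d|=1-o(1)$.

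We next show that $u_d$ may be taken to be positive. For estimators the orientation of $f$ is irrelevant. For separators, a padding pair gives $-2\Gamma u_d\le2T_1(f)\le2\alpha(S+\Delta_1)$, so $u_d\ge-1/2$. In both cases, then, $u_d=1-o(1)$.

Finally, (2) with $t=\Delta_j/2$ gives
$$T_{K_j}(f_{z,j})\le\tfrac12K_j\Delta_j+S+\sum_{i<j}K_i\Delta_i\le\big(\tfrac12+\eta\big)K_j\Delta_j .$$
Under $f$, the blue points at $\Delta_je_d$ and the red points at the origin therefore have errors at most $\mu\Delta_j$. This means that
$$(1-\mu-o(1))\,\Delta_j\le y\le\mu\Delta_j .$$
Since $1-\mu>\eta>1/\beta$, these intervals are disjoint for small $\theta$. So $f$ determines $j$ as well, and the number of targets has been multiplied by $m$. ∎

**Remark:** Repeated points are not essential. Moving each point by at most $\theta$ changes every error by $o(1)$, which the proofs tolerate.

## 6 Discussion and Open Problems

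We have determined the order of the portfolio size for hyperplane separators when $\alpha>2$, for sphere separators when $\alpha\ge C_d$, and for hyperplane estimators when $\alpha\ne2$. The bounds for separators do not match when $\alpha$ is close to $1$. For hyperplanes the size then lies between $\log^{2d-1}n$ and $\log^{2d}n$, and we expect the lower bound to be the truth. For spheres it lies between $\log^{2d}n$ and $\log^{2d+3}n$. Is $2$ also a threshold for spheres?

The number of outliers is not a norm. It can be covered by adding one more separator, computed as in [8]. A harder question concerns measures that first discard some outliers and then apply a norm to the rest, as in [4]. How large must a portfolio be to serve all such measures?

Finally, can the factor $\log n$ be removed from Theorem 4.2(b), as it can be for estimators [7]?

## References

[1] B. Aronov, D. Garijo, Y. Núñez-Rodríguez, D. Rappaport, C. Seara, and J. Urrutia. Minimizing the error of linear separators on linearly inseparable data. *Discrete Appl. Math.*, 160:1441–1452, 2012.

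[2] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proc. 51st ACM Sympos. Theory Comput.*, 2019.

[3] K. Fan. Maximum properties and inequalities for the eigenvalues of completely continuous operators. *Proc. Nat. Acad. Sci. USA*, 37:760–766, 1951.

[4] E. Glazenburg, M. van Kreveld, and F. Staals. Robust classification of dynamic bichromatic point sets in $\mathbb{R}^2$. arXiv:2406.19161, 2024.

[5] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44:301–323, 2006.

[6] S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.

[7] S. Har-Peled. How to get close to the median shape. *Comput. Geom.*, 36:39–51, 2007. Also arXiv:2601.12529.

[8] S. Har-Peled and V. Koltun. Separability with outliers. In *Proc. 16th Internat. Sympos. Algorithms Comput.*, 2005.

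[9] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[10] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. Assoc. Comput. Mach.*, 31:114–127, 1984.

[11] N. Megiddo and A. Tamir. Linear time algorithms for some separable quadratic programming problems. *Oper. Res. Lett.*, 13:203–211, 1993.

[12] W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Inform. Process. Lett.*, 85:117–122, 2003.

[13] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. 41st IEEE Sympos. Found. Comput. Sci.*, 2000.

[14] V. Pratt. Direct least-squares fitting of algebraic surfaces. In *Proc. SIGGRAPH*, pages 145–152, 1987.

[15] J. Ward. Structure of efficient sets for convex objectives. *Math. Oper. Res.*, 14:249–257, 1989.

[16] E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Inform. Process. Lett.*, 18:123–128, 1984.
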